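\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\bu}{\mathbf u}\newcommand{\bU}{\mathbf U}\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}\newcommand{\bg}{\mathbf g}\newcommand{\bq}{\mathbf q}
\newcommand{\bb}{\mathbf b}\newcommand{\bh}{\mathbf h}\newcommand{\bz}{\mathbf z}
\newcommand{\bn}{\mathbf n}\newcommand{\bK}{\mathbf K}
\newcommand{\cB}{\mathcal B}\newcommand{\cS}{\mathcal S}\newcommand{\cU}{\mathcal U}
\newcommand{\cZ}{\mathcal Z}\newcommand{\cM}{\mathcal M}\newcommand{\ph}{\varphi}

\title{\large\bf THE NONLOCAL CAHN-HILLIARD-BRINKMAN SYSTEM WITH DOUBLE OBSTACLE POTENTIAL IN CONVEX DOMAINS: DIFFERENTIABILITY FOR DEGENERATE MOBILITY AND A COUNTEREXAMPLE FOR POSITIVE MOBILITY}
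\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

We consider the nonlocal Cahn-Hilliard-Brinkman (CHB) system in two and three dimensions, with constant viscosity and permeability, controlled by a square integrable force. The kernel is locally of class $W^{2,1}\cap H^1$ and dominates the concave part of the potential. For the double obstacle potential and the mobility $1-\ph^2$, the concentration equation degenerates in both pure phases. For a convex domain and a radial non-increasing kernel, we prove that the control-to-state operator is nevertheless continuously Fr\'echet differentiable, with the concentration measured in $C([0,T];L^1)$. This holds for every initial datum with values in $[-1,1]$. The operator and its derivative are the limits of those for the logarithmic potential as the temperature $\theta$ tends to zero, and the states converge at the rate $\theta\log(1/\theta)$. For bounded target concentrations, optimal controls satisfy the classical first order condition with a unique adjoint state. The degeneracy is essential: we construct a domain, a kernel and a datum satisfying all these hypotheses for which differentiability fails with every continuous, strictly positive mobility.

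\setcounter{section}{1}
\section*{Introduction}

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a smooth bounded domain with outer normal $\bn$, and put $Q=\Omega\times(0,T)$, $\Sigma=\partial\Omega\times(0,T)$. We describe a binary fluid in a porous medium by its relative concentration $\ph$ and its velocity $\bu$, which solve
\begin{align}
\partial_t\ph+\nabla\cdot(\bu\ph)&=\nabla\cdot(m(\ph)\nabla\mu)&&\text{in }Q,\label{e1}\\
\mu&\in a\ph-J*\ph+\partial F_\theta(\ph)&&\text{in }Q,\label{e2}\\
-\nu\Delta\bu+\eta\bu+\nabla\pi&=\mu\nabla\ph+\bU,\qquad\nabla\cdot\bu=0&&\text{in }Q,\label{e3}\\
m(\ph)\nabla\mu\cdot\bn=0,\quad\bu&=0\ \text{ on }\Sigma,\qquad\ph(0)=\ph_0&&\text{in }\Omega.\label{e4}
\end{align}
Here $J$ is the interaction kernel, convolutions are taken over $\Omega$, $a=J*1$, and the force $\bU$ is the control. For a fixed $\theta_c>0$ and a temperature $\theta\in[0,\theta_c]$, the potential is
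\[
F_\theta(r)=\frac\theta2\big((1+r)\log(1+r)+(1-r)\log(1-r)\big)+\frac{\theta_c}2(1-r^2),\qquad|r|\le1,
\]
and $F_\theta=\infty$ elsewhere. It is the logarithmic potential for $\theta>0$ and the double obstacle potential for $\theta=0$. Except in Section 4.2, the mobility is $m(r)=1-r^2$, as in the lattice gas derivation \cite{GL}. The mass flux is then
\begin{equation}\label{flux}
m(\ph)\nabla\mu=\big(\theta+(a-\theta_c)m(\ph)\big)\nabla\ph+m(\ph)(\ph\nabla a-\nabla J*\ph).
\end{equation}
At $\theta=0$ the multiplier of the constraint $|\ph|\le1$ does not appear in \eqref{flux}, because it is supported where the mobility vanishes (compare \cite{EG}). We assume $a>\theta_c$. Equation \eqref{e1} is then uniformly parabolic for $\theta>0$. For $\theta=0$ it is a free boundary problem, of porous medium type near each pure phase.

Differentiability with respect to the control is known in several uniformly parabolic settings. Rocca and Sprekels \cite{RS} and Poiatti and Signori \cite{PS} treated the convective nonlocal Cahn-Hilliard equation with data separated from $\pm1$. Frigeri, Grasselli and Sprekels \cite{FGS} treated the two-dimensional coupling with the Navier-Stokes equations. Our starting point is the work of Dharmatti and Greeshma \cite{DG} on the two-dimensional CHB system, with $H^2$ data and controls having a time derivative. All these proofs go through strong solutions and need a positive lower bound on the diffusion coefficient. To keep that bound for the double obstacle potential, the mobility is cut off at a positive level in \cite{DG}, and the equations are written without a multiplier.

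When the mobility is positive and the multiplier is retained, the state system is a variational inequality \cite{BG}. Optimality conditions for such phase field problems are usually obtained by regularisation \cite{HW} or by the deep quench limit $\theta\to0$ \cite{CGS1,CGS2}, which avoid differentiating the limit problem. For a chemotaxis model with two-sided degeneracy, an optimality system was derived from a Lagrangian in \cite{CSSS}. We know of no differentiability theorem for \eqref{e1}-\eqref{e4} at $\theta=0$.

We study the minimisation of
\begin{equation}\label{cost}
\mathcal J(\ph,\bu,\bU)=\tfrac12\Big(\|\ph-\ph_d\|_{L^2(Q)}^2+\|\bu-\bu_d\|_{L^2(Q)}^2+\|\ph(T)-\ph_\Omega\|_{L^2(\Omega)}^2+\|\bU\|_{L^2(Q)}^2\Big)
\end{equation}
over a closed convex set of forces. Write $\cS_\theta(\bU)=(\ph,\bu)$ for the control-to-state operator. Under the hypotheses \textbf{[N]}, \textbf{[J]}, \textbf{[A]} of Section 2 we prove the following.
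\begin{enumerate}
\item If $\Omega$ is convex and $J$ is radial and non-increasing, then $\cS_\theta$ is of class $C^1$ from $L^2(Q)^d$ into $C([0,T];L^1(\Omega))\times L^2(Q)^d$, for every $\theta\in[0,\theta_c]$ and every $|\ph_0|\le1$. Moreover $\cS_\theta'\to\cS_0'$ in operator norm, uniformly on bounded sets (Theorem \ref{diff}). For bounded $\ph_d,\ph_\Omega$, this gives the first order condition at $\theta=0$ and the convergence of stationary controls along subsequences (Section 5).
\item Under the same hypotheses, differentiability at $\theta=0$ can fail once $m$ is replaced by any continuous positive mobility (Theorem \ref{counter}). Thus cutting off the mobility, however slightly, can destroy it.
\item In every smooth domain, $\cS_\theta-\cS_0=O(\theta\log(1/\theta))$ in the same space, uniformly in the control and the initial datum (Theorem \ref{wp}). For general degenerate parabolic equations the known vanishing viscosity rate is $\theta^{1/2}$ \cite{EK}.
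\end{enumerate}

We use no regularity of the free boundary and no strong solutions. Differences of states are represented by a dual problem with secant coefficients, a classical device for the porous medium equation \cite{V}. The main difficulty is to identify the limit of these dual problems, since the limiting adjoint equation comes with no boundary condition on the free boundary. We show that none is needed. For any bounded adjoint solution $p$ at $\theta=0$, the quantity
\[
\int_\Omega\sqrt{1-\ph^2}\;e^{\lambda p}\,dx
\]
satisfies a Gronwall inequality whose rate is at most linear in $|\lambda|$. Letting $\lambda\to\pm\infty$ gives a maximum principle. This is related by duality to the weighted contractions of Chmaycem, Jazar and Monneau \cite{CJM} for porous medium exponents strictly between $0$ and $2$. Our degeneracy corresponds to the endpoint $2$.

Section 2 contains the well-posedness and stability results. Section 3 treats the adjoint system. Differentiability and the counterexample are proved in Section 4, and the optimality conditions in Section 5.

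\section{Mathematical Setting and Well-Posedness}

Let $H=L^2(\Omega)$, with product $(\cdot,\cdot)$ and norm $\|\cdot\|$, and let $\|\cdot\|_q$ be the norm of $L^q(\Omega)$. We put $V=H^1(\Omega)$, $Q_\tau=\Omega\times(0,\tau)$ and
\[
\mathcal W=L^2(0,T;V)\cap H^1(0,T;V'),\qquad\cU=L^2(Q)^d,\qquad\cZ=C([0,T];L^1(\Omega))\times L^2(Q)^d.
\]
We fix a measurable $\ph_0$ with $|\ph_0|\le1$ and assume throughout:
\begin{itemize}
\item[\textbf{[N]}] $\nu>0$ and $\eta\ge0$ are constants.
\item[\textbf{[J]}] $J\in W^{2,1}_{loc}(\mathbb R^d)\cap H^1_{loc}(\mathbb R^d)$ is even.
\item[\textbf{[A]}] $\kappa:=a-\theta_c\ge\kappa_0>0$ in $\Omega$. We write $\kappa_1=\max\kappa$.
\end{itemize}
The next assumption is made only where it is stated.
\begin{itemize}
\item[\textbf{[C]}] $\Omega$ is convex, and $J$ is a non-increasing function of $|x|$.
\end{itemize}
Unless indicated otherwise, constants $c,C>0$ depend only on $\Omega,T,J,\nu,\eta,\theta_c$.

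For a vector field $\mathbf G$ we write $\nabla J*\mathbf G=\sum_i\partial_iJ*G_i$, so that $(\nabla J*\zeta,\mathbf G)=-(\zeta,\nabla J*\mathbf G)$. By \textbf{[J]},
\[
\|J*\zeta\|_{C^2(\overline\Omega)}\le C\|\zeta\|_\infty,\qquad\|\nabla J*\zeta\|_\infty\le C\|\zeta\|.
\]
Let $\cB\mathbf G$ be the solenoidal solution of $-\nu\Delta\bu+\eta\bu+\nabla\pi=\mathbf G$ that vanishes on $\partial\Omega$. The operator $\cB$ is symmetric on $H^d$, and $H^2$ regularity \cite{T} gives $\|\cB\mathbf G\|_\infty\le C\|\mathbf G\|$. Integration by parts and the trace theorem in $W^{1,1}$ give
\begin{equation}\label{ibp}
|(\mathbf G,\nabla\zeta)|\le C\|\mathbf G\|_{W^{1,1}}\|\zeta\|_\infty\qquad\text{for }\mathbf G\in(W^{1,1}\cap H)^d,\ \zeta\in V\cap L^\infty.
\end{equation}

Let $\mathcal Y_\tau$ consist of the bounded functions $y\in L^2(0,\tau;V)$ with $\partial_ty\in L^2(0,\tau;V')+L^1(Q_\tau)$. Mollification in time shows that $\mathcal Y_\tau\subset C([0,\tau];H)$. It also gives the chain rule
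\begin{equation}\label{chain}
\frac d{dt}\int_\Omega\Phi(y_1,\dots,y_n)=\sum_i\langle\partial_ty_i,\partial_i\Phi(y_1,\dots,y_n)\rangle\quad\text{in }L^1(0,\tau)
\end{equation}
for $y_i\in\mathcal Y_\tau$ and $\Phi\in C^2$.

With a concentration $\ph$ we associate $m=m(\ph)$ and
\[
A=\theta+\kappa m,\qquad\sigma=m+\theta/\kappa_1,\qquad\bg=\ph\nabla a-\nabla J*\ph,\qquad\bq=A\nabla\ph+m\bg.
\]
Thus $\bq$ is the flux \eqref{flux}, and
\begin{equation}\label{basic}
\kappa\sigma\le A\le\kappa_1\sigma,\qquad|\bg|\le C,\qquad|\nabla\bg|\le C(1+|\nabla\ph|),\qquad|\bq|\le C\sigma(1+|\nabla\ph|).
\end{equation}
Up to a gradient, the force $\mu\nabla\ph$ equals
\begin{equation}\label{kort}
\bK(\ph):=\ph\nabla J*\ph-\tfrac12\ph^2\nabla a=(\kappa\ph-J*\ph)\nabla\ph+\nabla\big(\ph J*\ph-\tfrac12\kappa\ph^2\big).
\end{equation}

\begin{definition}[Weak solution]
Let $\theta\in[0,\theta_c]$ and $\bU\in\cU$. A weak solution of \eqref{e1}-\eqref{e4} is a pair $(\ph,\bu)$ with $\ph\in\mathcal W$, $|\ph|\le1$ and $\ph(0)=\ph_0$, such that for a.e.\ $t$
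\begin{equation}\label{weak}
\langle\partial_t\ph,\zeta\rangle+(\bq-\ph\bu,\nabla\zeta)=0\quad\forall\zeta\in V,\qquad\bu=\cB(\bK(\ph)+\bU).
\end{equation}
\end{definition}

Note that $\|\bu\|_\infty\le C(1+\|\bU\|)$ and that $\nabla\ph=0$ a.e.\ on $\{m=0\}$. Our first estimate is a variant of the entropy estimate of \cite{EG}.

\begin{lemma}[\textbf{Weighted gradient estimate}]
Every weak solution satisfies
\begin{equation}\label{grad}
\iint_{\{m>0\}}m^{\alpha-1}|\nabla\ph|^2\le C/\alpha\qquad\text{for }0<\alpha\le1.
\end{equation}
\end{lemma}

\begin{proof}
For $\delta>0$ let $\Gamma''=(m+\delta)^{\alpha-2}$ and $\Gamma_1'=m\Gamma''$, with $\Gamma(0)=\Gamma'(0)=\Gamma_1(0)=0$. Since $m(r)\ge1-|r|$, we have $0\le\Gamma\le1/\alpha$ and $|\Gamma_1|\le1/\alpha$ on $[-1,1]$. Test \eqref{weak} with $\Gamma'(\ph)$. The convective term vanishes, and \eqref{ibp}, \eqref{basic} give
\[
\kappa_0\iint_Qm\Gamma''(\ph)|\nabla\ph|^2\le\int_\Omega\Gamma(\ph_0)-\iint_Q\bg\cdot\nabla\Gamma_1(\ph)\le\frac C\alpha\big(1+\|\nabla\ph\|_{L^2(Q)}\big).
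\]
Let $\delta\to0$. The case $\alpha=1$ bounds $\|\nabla\ph\|_{L^2(Q)}$, and the general case follows.
\end{proof}

\subsection{A Dual Problem for the Difference of Two Solutions}

Let $(\ph_i,\bu_i)$, $i=1,2$, be weak solutions for $(\theta_i,\bU_i)$. A bar denotes the arithmetic mean over $i$; for instance $\bar m=(m_1+m_2)/2$. Put $y=\ph_1-\ph_2$, $\bw=\bu_1-\bu_2$ and
\[
\bb=-2\kappa\bar\ph\nabla\bar\ph-2\bar\ph\bar\bg+\bar m\nabla a.
\]
Since $m_1-m_2=-2\bar\ph y$, subtraction gives the exact equations
\begin{gather}
\langle\partial_ty,\zeta\rangle+\big(\bar A\nabla y+y(\bb-\bar\bu)-\bar m\nabla J*y+(\theta_1-\theta_2)\nabla\bar\ph,\nabla\zeta\big)+(\bw\cdot\nabla\bar\ph,\zeta)=0,\label{dy}\\
\bw=\cB(\bar\ph\nabla J*y-y\bar\bg+\bU_1-\bU_2).\label{dw}
\end{gather}

An \emph{observation} is a quadruple $\Lambda=(\tau,k,\ell,\bz)\in[0,T]\times L^\infty(\Omega)\times L^\infty(Q)\times\cU$. We set
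\[
\Lambda(y,\bw)=\int_\Omega ky(\tau)+\iint_{Q_\tau}(\ell y+\bz\cdot\bw),\qquad|\Lambda|=\|k\|_\infty+\|\ell\|_{L^\infty(Q)}+\|\bz\|_\cU,
\]
and give $\cZ$ the equivalent norm $\sup_{|\Lambda|\le1}\Lambda(y,\bw)$. For $0<\epsilon\le1$ the dual problem is to find $p\in\mathcal Y_\tau$ with $p(\tau)=k$ and
\begin{gather}
\langle\partial_tp,\zeta\rangle=\big((\bar A+\epsilon)\nabla p+p\bar\bu,\nabla\zeta\big)+(\bb\cdot\nabla p-f,\zeta)\qquad\forall\zeta\in V\cap L^\infty,\label{dual}\\
\bv=\cB(\bz-p\nabla\bar\ph),\qquad f=\ell-\nabla J*(\bar m\nabla p+\bar\ph\bv)-\bar\bg\cdot\bv.\label{vf}
\end{gather}
We always extend $p,\bv,f$ by zero for $t>\tau$, and we write $\sigma_\epsilon=\bar\sigma+\epsilon$.

\begin{lemma}[\textbf{Solvability of the dual problem}]\label{duallemma}
Problem \eqref{dual}-\eqref{vf} has a solution such that
\begin{align}
\|p\|_{L^\infty(Q)}+\|\bv\|_\cU+\|f\|_{L^2(Q)}&\le C|\Lambda|,\label{b1}\\
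\|\sigma_\epsilon\nabla p\|_{L^2(Q)}&\le C|\Lambda|(1+\|\bU_1\|_\cU+\|\bU_2\|_\cU),\label{b2}\\
\iint_Q|\nabla\bar\ph||\nabla p|&\le C|\Lambda|\log\Big(e+\frac1{\theta_1+\theta_2}\Big)\quad\text{if }\theta_1+\theta_2>0.\label{b3}
\end{align}
Moreover
\begin{equation}\label{duality}
\Lambda(y,\bw)=(\bv,\bU_1-\bU_2)_\cU-(\theta_1-\theta_2)\iint_Q\nabla\bar\ph\cdot\nabla p+R_\epsilon,
\end{equation}
where $R_\epsilon\to0$ as $\epsilon\to0$ when the two solutions and $\Lambda$ are fixed.
\end{lemma}

\begin{proof}
By linearity let $|\Lambda|\le1$. Put $G=1+\|\nabla\ph_1\|+\|\nabla\ph_2\|$, which is bounded in $L^2(0,T)$ by \eqref{grad}. Write $\bar m\nabla p=\nabla(\bar mp)-p\nabla\bar m$ and apply \eqref{ibp} to the field $\nabla J(x-\cdot)$. This gives $\|\nabla J*(\bar m\nabla p)\|_\infty\le CG\|p\|_\infty$, and hence
\begin{equation}\label{fbound}
\|\bv\|_\infty+\|f\|_\infty\le\|\ell\|_\infty+C\|\bz\|+CG\|p\|_\infty.
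\end{equation}

(\textbf{Existence and estimate \eqref{b1}}) In $\bb$ and $\bv$, replace $\nabla\bar\ph$ by zero where $|\nabla\bar\ph|>n$. The problem is then linear and uniformly parabolic, with bounded $\bb$, and the Galerkin method gives a solution in $L^2(0,\tau;V)\cap H^1(0,\tau;V')$. For this solution $f\in L^2(0,\tau;L^\infty)$. Put $K(t)=\|k\|_\infty+\int_t^\tau\|f\|_\infty$. Testing with $(\pm p-K)^+$ gives $|p|\le K$, so \eqref{fbound} and Gronwall's lemma give \eqref{b1}. Testing with $p$ now bounds $\nabla p$ in $L^2(Q)$ independently of $n$. A weak limit as $n\to\infty$ solves \eqref{dual}-\eqref{vf}.

(\textbf{Estimate \eqref{b2}}) By \eqref{weak}, for $\zeta\in V\cap L^\infty$,
\begin{equation}\label{sig}
\langle\partial_t\sigma_\epsilon,\zeta\rangle=\sum_{i=1}^2\big[(\bq_i,\nabla(\ph_i\zeta))+(\bu_i\cdot\nabla\ph_i,\ph_i\zeta)\big].
\end{equation}
Let $\gamma=1+\sum_i(|\nabla\ph_i|+|\bu_i|)$. Then $c\sigma_\epsilon\le\bar A+\epsilon\le C\sigma_\epsilon$, $|\bq_i|\le C\sigma_\epsilon\gamma$ and $|\bb|+|\nabla\sigma_\epsilon|\le C\gamma$. Take $\zeta=2\sigma_\epsilon p$ in \eqref{dual} and $\zeta=p^2$ in \eqref{sig}, and add:
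\[
\frac d{dt}\int_\Omega\sigma_\epsilon p^2\ge c\|\sigma_\epsilon\nabla p\|^2-C\int_\Omega\big(\gamma|\sigma_\epsilon\nabla p|+\gamma^2+|f|\big).
\]
Young's inequality and integration in time give \eqref{b2}.

(\textbf{Estimate \eqref{b3}}) Let $\theta=\theta_1+\theta_2$, $L=\log(e+1/\theta)$ and $\alpha=1/L$. We have $\bar A\ge c\,\theta^\alpha m_i^{1-\alpha}$ and $\theta^{-\alpha}\le e$. So \eqref{grad} yields $\iint_Q|\nabla\bar\ph|^2/\bar A\le CL$. Test \eqref{dual} with $p$, and apply \eqref{ibp} to the part $-2\bar\ph\bar\bg+\bar m\nabla a$ of $\bb$, with $\zeta=p^2$. We obtain
\[
\iint_Q\bar A|\nabla p|^2\le C+C\iint_Q|\nabla\bar\ph||\nabla p|\le C+CL^{1/2}\Big(\iint_Q\bar A|\nabla p|^2\Big)^{1/2},
\]
and \eqref{b3} follows.

(\textbf{Duality}) Add \eqref{dy} tested with $p$ and \eqref{dual} tested with $y$. By \eqref{dw} and the symmetry of $\cB$,
\[
(\bw,\bz-p\nabla\bar\ph)=(\bv,\bU_1-\bU_2)-\big(y,\nabla J*(\bar\ph\bv)+\bar\bg\cdot\bv\big).
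\]
Since $y(0)=0$, we obtain \eqref{duality} with $R_\epsilon=\epsilon\iint_Q\nabla y\cdot\nabla p$. By \eqref{b2}, $\epsilon\nabla p$ is bounded in $L^2(Q)$. By \eqref{b1}, $\epsilon p\to0$. Hence $\epsilon\nabla p\rightharpoonup0$ and $R_\epsilon\to0$.
\end{proof}

\subsection{Existence and Continuous Dependence}

\begin{theorem}[\textbf{Well-posedness and deep quench rate}]\label{wp}
For every $\theta\in[0,\theta_c]$ and $\bU\in\cU$ there is a unique weak solution $\cS_\theta(\bU)=(\ph,\bu)$. It satisfies
\begin{equation}\label{stab}
\|\cS_{\theta_1}(\bU_1)-\cS_{\theta_2}(\bU_2)\|_\cZ\le C\|\bU_1-\bU_2\|_\cU+C|\theta_1-\theta_2|\log\Big(e+\frac1{\theta_1+\theta_2}\Big),
\end{equation}
where the last term is omitted if $\theta_1=\theta_2$. If $\theta_n\to\theta$ and $\bU_n\rightharpoonup\bU$ in $\cU$, then
\begin{equation}\label{strong}
\ph_n\to\ph\ \text{ strongly in }C([0,T];H)\cap L^2(0,T;V),\qquad\bu_n\rightharpoonup\bu\ \text{ in }\cU.
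\end{equation}
\end{theorem}

\begin{proof}
Letting $\epsilon\to0$ in \eqref{duality} and using \eqref{b1}, \eqref{b3} gives \eqref{stab}, and hence uniqueness.

(\textbf{Existence for $\theta>0$}) Given $\phi\in L^2(Q)$ with $|\phi|\le1$, compute $A,m,\bg,\bu$ from $\phi$ and solve the first equation of \eqref{weak}, which is now linear, for $\ph$. Map $\phi$ to the truncation of $\ph$ at $\pm1$. The solutions are bounded in $\mathcal W$, so this map is compact and continuous in $L^2(Q)$. Schauder's theorem gives a fixed point. For it, $m(\phi)=0$ wherever $|\ph|>1$. Testing with $(\pm\ph-1)^+$ shows $|\ph|\le1$, so $\ph=\phi$.

(\textbf{Passage to the limit}) Let $\ph_n$ be solutions for $\theta_n\to\theta$ and $\bU_n\rightharpoonup\bU$. By \eqref{grad} they are bounded in $\mathcal W$. A subsequence converges weakly in $\mathcal W$, a.e.\ in $Q$, and strongly in $L^2(Q)\cap C([0,T];V')$. The limit is a weak solution for $(\theta,\bU)$. This proves existence for $\theta=0$, and by uniqueness the limit does not depend on the subsequence.

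Let $t_n\to t$. Testing with $\ph_n$ gives
\[
\tfrac12\|\ph_n(t_n)\|^2+\int_0^{t_n}\|A_n^{1/2}\nabla\ph_n\|^2=\tfrac12\|\ph_0\|^2-\int_0^{t_n}(m_n\bg_n,\nabla\ph_n).
\]
The right-hand side converges to that of the same identity for $\ph$. Both terms on the left are weakly lower semicontinuous, so each converges. Thus $\ph_n\to\ph$ in $C([0,T];H)$ and $A_n^{1/2}\nabla\ph_n\to A^{1/2}\nabla\ph$ in $L^2(Q)$. Consequently $\frac{A_n}{A_n+\delta}\nabla\ph_n$ converges strongly for each $\delta>0$. By \eqref{grad} with $\alpha=\frac12$, the remainder $\frac\delta{A_n+\delta}\nabla\ph_n$ has norm at most $C\delta^{1/4}$ in $L^2(Q)$. This proves \eqref{strong}.
\end{proof}

\section{The Adjoint System on the Mixed Region}

Fix $(\ph,\bu)=\cS_\theta(\bU)$ and an observation $\Lambda$. We use the notation of Section 2.1 with $\ph_1=\ph_2=\ph$, so that $\bb=\nabla A-2\ph\bg$. Let $\cM=\{\sigma>0\}\subset Q$. For $\theta>0$ this is all of $Q$, and for $\theta=0$ it is the mixed region $\{|\ph|<1\}$. The adjoint system is
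\begin{equation}\label{adj}
\begin{aligned}
-\partial_tp-A\Delta p-(\bu+2\ph\bg)\cdot\nabla p+\nabla J*(m\nabla p+\ph\bv)+\bg\cdot\bv&=\ell&&\text{in }\cM\cap Q_\tau,\\
-\nu\Delta\bv+\eta\bv+\nabla\pi+p\nabla\ph=\bz,\qquad\nabla\cdot\bv&=0&&\text{in }Q_\tau,
\end{aligned}
\end{equation}
with $A\partial_\bn p=0$ and $\bv=0$ on $\Sigma$, and $p(\tau)=k$ where $\sigma(\tau)>0$. Nothing is prescribed on the free boundary. Since $\cM$ is only known to be measurable, we formulate \eqref{adj} as an equation for $\sigma p$.

\begin{definition}[Weak solution of the adjoint system]
Let $p\in L^\infty(Q_\tau)$ vanish outside $\cM$ and satisfy $\sigma p\in\mathcal Y_\tau$. Put $\nabla p=(\nabla(\sigma p)-p\nabla\sigma)/\sigma$ on $\cM$ and $\nabla p=0$ elsewhere, and define $\bv,f$ by \eqref{vf}. The pair $(p,\bv)$ is a weak solution of \eqref{adj} if $(\sigma p)(\tau)=\sigma(\tau)k$ and
\begin{equation}\label{adjw}
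\begin{aligned}
\langle\partial_t(\sigma p),\zeta\rangle={}&(A\nabla p+p\bu,\nabla(\sigma\zeta))+(\bb\cdot\nabla p-f,\sigma\zeta)\\
&+2(\bq,\nabla(\ph p\zeta))+2(\bu\cdot\nabla\ph,\ph p\zeta)\qquad\forall\zeta\in V\cap L^\infty,
\end{aligned}
\end{equation}
where gradients of products are expanded by the Leibniz rule.
\end{definition}

All terms are integrable, by \eqref{basic} and because $\sigma\nabla p\in L^2(Q_\tau)$. Estimate \eqref{fbound} remains valid. Values of $p$ at a given time or on $\Sigma$ are defined as $(\sigma p)/\sigma$ where $\sigma>0$, and as zero elsewhere.

We write $\Lambda_n\rightharpoonup\Lambda$ if $\tau_n\to\tau$, if $k_n\to k$ and $\ell_n\to\ell$ weakly-$*$, and if $\bz_n\rightharpoonup\bz$. Every sequence with $|\Lambda_n|\le1$ has a subsequence that converges in this sense.

\begin{prop}[\textbf{Convergence of the dual problems}]\label{conv}
Let $\theta_n\to\theta$, $\bU_{1,n}\rightharpoonup\bU$, $\bU_{2,n}\rightharpoonup\bU$, $\Lambda_n\rightharpoonup\Lambda$ and $\epsilon_n\to0$. Let $p_n$ be given by Lemma \ref{duallemma} for the pair $\cS_{\theta_n}(\bU_{1,n})$, $\cS_{\theta_n}(\bU_{2,n})$ and for $\Lambda_n,\epsilon_n$. Then there is a weak solution $(p,\bv)$ of \eqref{adj} such that, along a subsequence,
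\begin{equation}\label{pconv}
p_n\nabla\bar\ph_n\to p\nabla\ph\quad\text{strongly in }\cU.
\end{equation}
\end{prop}

\begin{proof}
Write $\sigma_n=\bar\sigma_n+\epsilon_n$. By \eqref{dual} and \eqref{sig},
\begin{equation}\label{Pn}
\begin{aligned}
\langle\partial_t(\sigma_np_n),\zeta\rangle={}&\big((\bar A_n+\epsilon_n)\nabla p_n+p_n\bar\bu_n,\nabla(\sigma_n\zeta)\big)+(\bb_n\cdot\nabla p_n-f_n,\sigma_n\zeta)\\
&+\sum_{i=1}^2\big[(\bq_{i,n},\nabla(\ph_{i,n}p_n\zeta))+(\bu_{i,n}\cdot\nabla\ph_{i,n},\ph_{i,n}p_n\zeta)\big].
\end{aligned}
\end{equation}
By \eqref{b1} and \eqref{b2}, $\sigma_np_n$ is bounded in $L^2(0,\tau_n;V)$ and its time derivative is bounded in $L^1(0,\tau_n;H^2(\Omega)')$. Apply the Aubin-Lions-Simon lemma \cite[Corollary 4]{S} on each interval $(0,\tau-\delta)$. A subsequence of $\sigma_np_n$ then converges a.e.\ in $Q$, and we may assume $\sigma_n\to\sigma$ a.e. So $p_n$ converges a.e.\ on $\cM$ to a bounded function $p$, which we set to zero elsewhere. By dominated convergence,
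\begin{equation}\label{rule}
G_n\to G\text{ in }L^2(Q),\quad G=0\text{ outside }\cM\quad\Longrightarrow\quad p_nG_n\to pG\text{ in }L^2(Q).
\end{equation}
By \eqref{strong}, this applies to $\nabla\ph_{i,n}$, to $\bq_{i,n}$, and to $\nabla(\sigma_n\zeta)$ for smooth $\zeta$. In particular \eqref{pconv} holds.

Let $\beta_n$ be any of $\sigma_n$, $m_{i,n}$, $A_{i,n}$, $\bar A_n+\epsilon_n$, and let $\beta$ be its limit in $L^2(0,T;V)$. Since $0\le\beta_n\le C\sigma_n$, estimate \eqref{b2} and \eqref{rule} give
\[
\beta_n\nabla p_n=\nabla(\beta_np_n)-p_n\nabla\beta_n\rightharpoonup\nabla(\beta p)-p\nabla\beta=\beta\nabla p\quad\text{in }L^2(Q).
\]
The last equality is clear for $\theta>0$, and for $\theta=0$ it holds because $\beta$ is $\sigma$ or $\kappa\sigma$. It follows that $\bv_n\rightharpoonup\bv$ and $f_n\rightharpoonup f$ in $L^2(Q)$.

Integrate \eqref{Pn} over $(0,\tau_n)$ with a smooth $\zeta$ that vanishes at $t=0$. Every term on the right is the product of a weakly and a strongly convergent sequence in $L^2(Q)$. Also $\sigma_n(\tau_n)k_n\rightharpoonup\sigma(\tau)k$ by \eqref{strong}. In the limit we obtain \eqref{adjw} and the terminal condition. The right-hand side of \eqref{adjw} belongs to $L^2(0,\tau;V')+L^1(Q_\tau)$, so $\sigma p\in\mathcal Y_\tau$.
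\end{proof}

The next result is the central step.

\begin{theorem}[\textbf{Maximum principle on the mixed region}]\label{mp}
Assume \textbf{[C]}. Every weak solution of \eqref{adj} satisfies
\begin{equation}\label{max}
\|p(t)\|_\infty\le\|k\mathbf 1_{\{\sigma(\tau)>0\}}\|_\infty+\int_t^\tau\|f\|_\infty\qquad\text{for }0\le t\le\tau.
\end{equation}
\end{theorem}

\begin{proof}
(\textbf{A sign condition on the boundary}) By \textbf{[C]}, $\nabla J(x-x')\cdot\bn(x)\le0$ for $x\in\partial\Omega$ and a.e.\ $x'\in\Omega$. Hence $|\partial_\bn(J*\ph)|\le-\partial_\bn a$, and
\begin{equation}\label{wall}
\ph\,\bg\cdot\bn\le|\partial_\bn a|(|\ph|-\ph^2)\le C\sigma\qquad\text{on }\Sigma.
\end{equation}

(\textbf{A weighted identity}) Fix $\lambda\ne0$ and put $E=e^{\lambda p}$, $X=\lambda\nabla p$. Let $\omega=\omega(\ph)$ be a $C^2$ function that vanishes near the zeros of $\sigma$. Then $\omega E$ is a $C^2$ function of $(\ph,\sigma p)$. Its partial derivative in the second variable is $\zeta=\lambda\omega E/\sigma$, and in the first it is $\omega'E+2\ph p\zeta$. We apply \eqref{chain} with \eqref{weak} and \eqref{adjw}. The terms containing $\ph p\zeta$ cancel, and the convective terms add up to $-\int_\Omega\bu\cdot\nabla(\omega E)=0$. What remains is
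\[
\frac d{dt}\int_\Omega\omega E=\int_\Omega\big[AX\cdot\nabla(\omega E)+\omega E(\bb\cdot X-\lambda f)-\bq\cdot\nabla(\omega'E)\big].
\]
Insert $\bb=\nabla A-2\ph\bg$ and $\bq=A\nabla\ph+m\bg$. Let $W=2\ph\omega+m\omega'$, so that $W'=2\omega+m\omega''$. The terms containing $\bg$ then equal $-\bg\cdot\nabla(WE)+2\omega E\,\bg\cdot\nabla\ph$. After an integration by parts,
\begin{equation}\label{ident}
\begin{aligned}
\frac d{dt}\int_\Omega\omega E={}&\int_\Omega E\big[\omega A|X|^2+\omega\nabla A\cdot X-\omega''A|\nabla\ph|^2\big]\\
&+\int_\Omega E\big[W\nabla\cdot\bg+2\omega\,\bg\cdot\nabla\ph-\lambda\omega f\big]-\int_{\partial\Omega}EW\bg\cdot\bn.
\end{aligned}
\end{equation}

(\textbf{The weight $\omega=\sqrt\sigma$}) This weight is admissible if $\theta>0$. If $\theta=0$, we first use $\omega_\delta=\sqrt\sigma\,\chi(\sigma/\delta)$, where $\chi$ is smooth and non-decreasing, $\chi=0$ on $[0,1]$ and $\chi=1$ on $[2,\infty)$. Uniformly in $\delta$, we have $|\omega_\delta''|\le C\sigma^{-3/2}$, $|W_\delta|\le C\sqrt\sigma$ and
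\[
\omega_\delta|\nabla A\cdot X|\le\tfrac12\omega_\delta A|X|^2+C(1+\sigma^{-1/2}|\nabla\ph|^2).
\]
The function $E$ is bounded, and $\sigma^{-1/2}|\nabla\ph|^2$ is integrable on $\cM$ by \eqref{grad}. Integrating \eqref{ident} in time therefore shows that $\sqrt\sigma A|X|^2$ is integrable. By dominated convergence, \eqref{ident} holds for $\omega=\sqrt\sigma$, with all integrals taken over $\{\sigma>0\}$.

(\textbf{Completing the square}) For this weight,
\[
-\omega''=\omega(\sigma+\ph^2)/\sigma^2,\qquad W=\omega\ph(2-m/\sigma),\qquad1\le2-m/\sigma\le2.
\]
Put $\Psi=\omega E$, $Y=\nabla\ph/\sigma$ and $D=(\sigma|X-\ph Y|^2+|\nabla\ph|^2)^{1/2}$. We have $\nabla A=-2\kappa\sigma\ph Y+m\nabla a$ and $A\ge\kappa\sigma$. So the first integrand in \eqref{ident} is at least
\[
\Psi\big[\kappa\sigma\big(|X|^2-2\ph X\cdot Y+(\ph^2+\sigma)|Y|^2\big)+m\nabla a\cdot X\big]=\Psi\big[\kappa D^2+m\nabla a\cdot X\big].
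\]
Here $m|X|\le\sigma|X-\ph Y|+|\nabla\ph|\le CD$. By \eqref{basic}, the second integrand is at least $-\Psi(C+CD+|\lambda f|)$. Finally $\nabla\Psi=\Psi(X-\ph Y)$, so $|\nabla(\sigma\Psi)|\le C\Psi D$. By \eqref{wall} and the trace theorem,
\[
\int_{\partial\Omega}EW\bg\cdot\bn\le C\int_{\partial\Omega}\sigma\Psi\le C\int_\Omega\Psi(1+D).
\]
Altogether, with $C$ independent of $\lambda$,
\[
\frac d{dt}\int_\Omega\Psi\ge\int_\Omega\Psi\big(\kappa_0D^2-CD-C-|\lambda f|\big)\ge-\big(C+|\lambda|\|f\|_\infty\big)\int_\Omega\Psi.
\]
Gronwall's lemma gives
\[
\int_\Omega\sqrt{\sigma(t)}\,e^{\lambda p(t)}\le\exp\Big(CT+|\lambda|\int_t^\tau\|f\|_\infty\Big)\int_\Omega\sqrt{\sigma(\tau)}\,e^{\lambda k}.
\]
Raise both sides to the power $1/|\lambda|$ and let $\lambda\to\pm\infty$ to obtain \eqref{max}.
\end{proof}

\begin{theorem}[\textbf{Well-posedness of the adjoint system}]\label{adjwp}
Assume \textbf{[C]}. System \eqref{adj} has exactly one weak solution, and $\|p\|_{L^\infty(Q)}+\|\bv\|_\cU\le C|\Lambda|$. If $\theta_n\to\theta$, $\bU_n\rightharpoonup\bU$ and $\Lambda_n\rightharpoonup\Lambda$, then the corresponding solutions satisfy $p_n\nabla\ph_n\to p\nabla\ph$ strongly in $\cU$.
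\end{theorem}

\begin{proof}
Proposition \ref{conv} with constant data gives a solution, and \eqref{b1} gives the bound. The difference of two solutions has $k=\ell=0$ and $\bz=0$. It vanishes by \eqref{max}, \eqref{fbound} and Gronwall's lemma. In particular \eqref{pconv} holds for the whole sequence.

For the last claim, take both states in Lemma \ref{duallemma} equal to $\cS_{\theta_n}(\bU_n)$, with observation $\Lambda_n$. Choose $\epsilon_n\le1/n$ so small that the resulting solution $\tilde p_n$ satisfies $\|(\tilde p_n-p_n)\nabla\ph_n\|_\cU\le1/n$. Then apply \eqref{pconv} to $\tilde p_n$.
\end{proof}

We denote the adjoint velocity by $\bv[\theta,\bU,\Lambda]$.

\section{The Optimal Control Problem}

Let $\ph_d\in L^\infty(Q)$, $\ph_\Omega\in L^\infty(\Omega)$ and $\bu_d\in\cU$. Let $\cU_{ad}\subset\cU$ be non-empty, closed and convex. With $\mathcal J$ as in \eqref{cost}, we consider
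\[
\min_{\bU\in\cU_{ad}}j_\theta(\bU),\qquad j_\theta(\bU):=\mathcal J(\cS_\theta(\bU),\bU).\tag{OCP$_\theta$}
\]

\begin{theorem}[\textbf{Existence of an optimal control}]
For every $\theta\in[0,\theta_c]$, problem (OCP$_\theta$) has a solution. For $\theta>0$,
\[
|\min j_\theta-\min j_0|\le C\theta\log(e+1/\theta),
\]
where $C$ also depends on the targets and on $\cU_{ad}$.
\end{theorem}

\begin{proof}
The functional $j_\theta$ is coercive, and it is weakly lower semicontinuous by \eqref{strong}. So a minimiser exists. Comparison with a fixed admissible control bounds the minimisers uniformly in $\theta$. On bounded sets, \eqref{stab} and $|\ph|\le1$ give $|j_\theta-j_0|\le C\theta\log(e+1/\theta)$.
\end{proof}

\subsection{Differentiability for the Degenerate Mobility}

\begin{theorem}[\textbf{Differentiability of the control-to-state operator}]\label{diff}
Assume \textbf{[N]}, \textbf{[J]}, \textbf{[A]}, \textbf{[C]} and $|\ph_0|\le1$.
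\begin{enumerate}
\item[(i)] For every $\theta\in[0,\theta_c]$, the operator $\cS_\theta:\cU\to\cZ$ is Fr\'echet differentiable. Its derivative is determined by
\begin{equation}\label{rep}
\Lambda\big(\cS_\theta'(\bU)\bh\big)=(\bv[\theta,\bU,\Lambda],\bh)_\cU\qquad\text{for all observations }\Lambda.
\end{equation}
\item[(ii)] If $\theta_n\to\theta$ and $\bU_n\rightharpoonup\bU$, then $\cS_{\theta_n}'(\bU_n)\to\cS_\theta'(\bU)$ in $\mathcal L(\cU,\cZ)$. In particular $\cS_\theta$ is of class $C^1$, and for every $R>0$,
\[
\lim_{\theta\to0}\ \sup_{\|\bU\|_\cU\le R}\|\cS_\theta'(\bU)-\cS_0'(\bU)\|_{\mathcal L(\cU,\cZ)}=0.
\]
\item[(iii)] The pair $(\psi,\bw)=\cS_\theta'(\bU)\bh$ solves the linearised system: $\bw=\cB(\ph\nabla J*\psi-\psi\bg+\bh)$ and
\[
\int_\Omega\psi(t)\zeta=\iint_{Q_t}\Big[A\psi\Delta\zeta+\big(\psi(\bu+2\ph\bg)+m\nabla J*\psi+\ph\bw\big)\cdot\nabla\zeta\Big]
\]
for all $t$ and all $\zeta\in C^2(\overline\Omega)$ with $\partial_\bn\zeta=0$. Here $\cB$ is extended by duality to a map from $L^1$ into $L^2$. If $\theta=0$, then for every $t$ we have $\psi(t)=0$ a.e.\ on $\{|\ph(t)|=1\}$.
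\end{enumerate}
\end{theorem}

\begin{proof}
Let $\theta_n\to\theta$ and $\bU_{1,n},\bU_{2,n}\rightharpoonup\bU$, with $\bh_n=\bU_{1,n}-\bU_{2,n}\ne0$. We claim that
\begin{equation}\label{sd}
\sup_{|\Lambda|\le1}\frac{\big|\Lambda\big(\cS_{\theta_n}(\bU_{1,n})-\cS_{\theta_n}(\bU_{2,n})\big)-(\bv[\theta,\bU,\Lambda],\bh_n)_\cU\big|}{\|\bh_n\|_\cU}\longrightarrow0.
\end{equation}
By compactness, it suffices to show that the quotient tends to zero along any sequence $\Lambda_n\rightharpoonup\Lambda$. Apply Lemma \ref{duallemma} to the $n$th pair and $\Lambda_n$, with $\epsilon_n\le1/n$ so small that $|R_{\epsilon_n}|\le\|\bh_n\|_\cU/n$. Call the solution $(p_n,\bv_n)$. Let $\tilde p_n$ and $p$ solve \eqref{adj} for $(\theta,\bU,\Lambda_n)$ and $(\theta,\bU,\Lambda)$ respectively. By \eqref{duality}, the quotient is at most
\[
\tfrac1n+\|\bv_n-\bv[\theta,\bU,\Lambda_n]\|_\cU\le\tfrac1n+C\|p_n\nabla\bar\ph_n-\tilde p_n\nabla\ph\|_\cU.
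\]
By Proposition \ref{conv} and Theorem \ref{adjwp}, both $p_n\nabla\bar\ph_n$ and $\tilde p_n\nabla\ph$ converge strongly to $p\nabla\ph$. This proves \eqref{sd}.

(i) By \eqref{sd}, the quotients $(\cS_\theta(\bU+s\bh)-\cS_\theta(\bU))/s$ form a Cauchy family in $\cZ$ as $s\to0$. Their limit satisfies \eqref{rep}, so it is linear and bounded in $\bh$. Now \eqref{sd} reads
\begin{equation}\label{sd2}
\|\cS_{\theta_n}(\bU_{1,n})-\cS_{\theta_n}(\bU_{2,n})-\cS_\theta'(\bU)\bh_n\|_\cZ=o(1)\,\|\bh_n\|_\cU,
\end{equation}
which includes Fr\'echet differentiability.

(ii) Let $\mathbf e_n$ be any unit vectors in $\cU$. Choose $s_n\in(0,1/n)$ so that $(\cS_{\theta_n}(\bU_n+s_n\mathbf e_n)-\cS_{\theta_n}(\bU_n))/s_n$ lies within $1/n$ of $\cS_{\theta_n}'(\bU_n)\mathbf e_n$. Then \eqref{sd2} gives $(\cS_{\theta_n}'(\bU_n)-\cS_\theta'(\bU))\mathbf e_n\to0$, which is convergence in operator norm. The uniform statement follows because balls in $\cU$ are weakly sequentially compact.

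(iii) With $b(r)=r-r^3/3$ we have $\bq=\nabla(\theta\ph+\kappa b(\ph))-b(\ph)\nabla a+m\bg$. So \eqref{weak} gives
\[
\int_\Omega(\ph(t)-\ph_0)\zeta=\iint_{Q_t}\Big[(\theta\ph+\kappa b(\ph))\Delta\zeta+\big(b(\ph)\nabla a-m\bg+\ph\bu\big)\cdot\nabla\zeta\Big].
\]
We take difference quotients here and in \eqref{dw}. The quotients of the state converge in $\cZ$, and the concentrations converge boundedly in measure. We may therefore pass to the limit, which gives the linearised system. For $\theta=0$, take $\tau=t$, $\ell=0$, $\bz=0$ and $k=\mathbf 1_{\{|\ph(t)|=1\}}\operatorname{sign}\psi(t)$. The adjoint solution is then zero, and \eqref{rep} gives the last assertion.
\end{proof}

\begin{remark}
Assumption \textbf{[C]} was used only to obtain $\ph\,\bg\cdot\bn\le C\sigma$ in \eqref{wall}. For $\theta>0$ this inequality is automatic, with $C$ depending on $\theta$. Hence $\cS_\theta$ is of class $C^1$ for $\theta>0$ in every smooth bounded domain.
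\end{remark}

\subsection{Loss of Differentiability for Positive Mobilities}

Now let $\theta=0$ and replace $m$ by a mobility $\widetilde m\in C([-1,1])$ with $\widetilde m>0$, for example $\widetilde m=\max\{m,\epsilon\}$. The multiplier then contributes to the flux. A weak solution consists of $\ph\in\mathcal W$ and $\mu\in L^2(0,T;V)$ with $|\ph|\le1$, $\ph(0)=\ph_0$ and
\begin{equation}\label{vi}
\begin{gathered}
\langle\partial_t\ph,\zeta\rangle+(\widetilde m(\ph)\nabla\mu-\ph\bu,\nabla\zeta)=0\quad\forall\zeta\in V,\qquad\bu=\cB(\bK(\ph)+\bU),\\
\xi:=\mu-\kappa\ph+J*\ph\in\partial\mathbb I_{[-1,1]}(\ph)\quad\text{a.e.\ in }Q,
\end{gathered}
\end{equation}
where $\mathbb I_{[-1,1]}$ is the convex indicator function.

\begin{theorem}[\textbf{A counterexample}]\label{counter}
There exist a ball $\Omega$, a smooth kernel $J$ and a number $\theta_c>0$ satisfying \textbf{[J]}, \textbf{[A]}, \textbf{[C]}, a Lipschitz datum $\ph_*$ with values in $[0,1]$, and a smooth solenoidal force $\bh$, with the following property. For every continuous $\widetilde m>0$, the function $\ph_*$ is a stationary solution of \eqref{vi} for $\bU=0$. If $\ph_s$ are any weak solutions of \eqref{vi} with datum $\ph_*$ and force $s\bh$, then $(\ph_s-\ph_*)/s$ has no two-sided limit as $s\to0$, even in $\mathcal D'(Q)$.
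\end{theorem}

As for the elliptic obstacle problem \cite{M}, the obstruction is a set on which the constraint is active and the multiplier vanishes. We create such a set midway between two droplets.

\begin{proof}
(\textbf{One droplet}) Let $G=1-|x|^2$ and $M_0=\int G^+$, and fix $N>630|B_{25}|/M_0$. Let $\varrho_\delta$ be a radial non-increasing mollifier supported in $B_\delta$, $\delta<1$. The equation
\[
(N+1)\phi=\Theta^+,\qquad\Theta:=N\varrho_\delta*\phi+G\quad\text{in }\mathbb R^d,
\]
is a fixed point problem on the continuous radial non-increasing functions with values in $[0,1]$. The map is a contraction with constant $N/(N+1)$, so there is a unique solution. Since $(N+1)G^+=(NG^++G)^+$, the contraction estimate gives $\sup|\phi-G^+|\le2N\delta$. The function $\Theta$ is smooth and its radial derivative is at most $-2|x|$. Thus for small $\delta$ we have $\{\phi>0\}=B_{r_0}$ with $0<r_0<2$, and $M:=\int\phi\ge M_0/2$. Put $M_2=M^{-1}\int|x|^2\phi<4$.

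(\textbf{The kernel and the stationary state}) Choose a smooth radial non-increasing $J_0$ with
\[
J_0=101+M_2-|x|^2\ \text{ for }|x|\le5,\qquad J_0=50\ \text{ for }6\le|x|\le24,\qquad J_0=0\ \text{ for }|x|\ge25.
\]
Set $J=N\varrho_\delta+J_0/M$, $\Omega=B_{50}$ and $\theta_c=M^{-1}\int J_0-1$. Then $0<\theta_c<N/3$, while $a\ge N/3$ in $\Omega$ for small $\delta$. So \textbf{[J]}, \textbf{[A]} and \textbf{[C]} hold, and $\kappa=N+1$ on $B_{25}$. The function $J*\phi$ is radial and non-increasing. It equals $100+\Theta$ for $|x|\le3$, equals $50$ for $8\le|x|\le22$, and vanishes for $|x|\ge27$.

Let $x_\pm=\pm20e_1$ and define
\[
\phi_2=\phi(\cdot-x_+)+\phi(\cdot-x_-),\qquad\mathcal O=B_{r_0}(x_+)\cup B_{r_0}(x_-),\qquad\ph_*=1-\phi_2,\qquad\mu_*=100-\theta_c.
\]
Within distance $8$ of one centre, the other droplet does not contribute to $J*\phi_2$. Elsewhere each droplet contributes at most $50$. Therefore
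\[
\xi_*:=\mu_*-\kappa\ph_*+J*\ph_*=100+\kappa\phi_2-J*\phi_2
\]
is non-negative in $\Omega$ and vanishes on $\mathcal O\cup B_2$. By \eqref{kort}, $\bK(\ph_*)$ is a gradient. So $(\ph_*,\mu_*)$ solves \eqref{vi} with $\bu=\bU=0$. On $B_2$ we have both $\ph_*=1$ and $\xi_*=0$.

(\textbf{The force}) Fix $x_0\in\partial\mathcal O$. By rescaling a fixed field, choose a solenoidal $\bw_0\in C_c^\infty(B_r(x_0))^d$ that is bounded independently of $r$ and equals the unit normal of $\partial\mathcal O$ at $x_0$. Put $\bh=-\nu\Delta\bw_0+\eta\bw_0$, so that $\cB\bh=\bw_0$. The function $\psi_1=-\bw_0\cdot\nabla\ph_*$ vanishes outside $\mathcal O$ and is smooth up to the boundary in $\mathcal O$. Let $\rho_1\in C^\infty(\overline\Omega)$ extend the restriction of $\kappa\psi_1-J*\psi_1$ to $\mathcal O$. Since $|\nabla\Theta|\ge2r_0$ on $\partial B_{r_0}$, we have $|\rho_1(x_0)|\ge2r_0-Cr^d$. We fix $r$ so small that $\rho_1(x_0)\ne0$.

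(\textbf{Bounds for the difference quotients}) From here on, constants may depend on $\widetilde m$ and $\bh$. Put
\[
y_s=\frac{\ph_s-\ph_*}s,\qquad\rho_s=\frac{\mu_s-\mu_*}s=\kappa y_s-J*y_s+\frac{\xi_s-\xi_*}s,\qquad\bw_s=\frac{\bu_s}s.
\]
Then $\|\bw_s-\bw_0\|\le C\|y_s\|$ and
\begin{equation}\label{ys}
\langle\partial_ty_s,\zeta\rangle+(\widetilde m(\ph_s)\nabla\rho_s,\nabla\zeta)=(\ph_s\bw_s,\nabla\zeta)\qquad\forall\zeta\in V.
\end{equation}
For a.e.\ $t$ and every $t'$ we have $(\xi_s(t),\ph_s(t')-\ph_s(t))\le0$. Hence $\langle\partial_t\ph_s,\xi_s\rangle=0$ for a.e.\ $t$. Taking $\zeta=\rho_s+J*y_s$ in \eqref{ys} thus gives
\[
\frac d{dt}\int_\Omega\Big(\frac\kappa2y_s^2+\frac{\xi_*(1-\ph_s)}{s^2}\Big)+c\|\nabla\rho_s\|^2\le C(1+\|y_s\|^2).
\]
Both terms under the integral are non-negative and vanish at $t=0$. So $y_s$ is bounded in $L^\infty(0,T;H)$ and $\nabla\rho_s$ is bounded in $L^2(Q)$.

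On a compact subset of $\mathcal O$, the set $\{|\ph_s(t)|=1\}$ has measure $O(s^2)$, uniformly in $t$. On the rest of that subset, $\rho_s=\kappa y_s-J*y_s$. Poincar\'e's inequality then bounds $\rho_s$ in $L^2(0,T;V)$ for small $s$.

(\textbf{Consequences of a two-sided limit}) Suppose that $y_s\to\psi$ in $\mathcal D'(Q)$ as $s\to0$. Then $y_s\rightharpoonup\psi$ and $\bw_s\rightharpoonup\bw$ in $L^2(Q)$, where $\bw$ is determined by $\psi$ and $\|\bw-\bw_0\|\le C\|\psi\|$. Also $\psi(0)=0$ and $\int_\Omega\psi=0$. Every weak limit point $\rho$ of $\rho_s$ satisfies
\begin{equation}\label{lim}
\langle\partial_t\psi,\zeta\rangle+(\widetilde m(\ph_*)\nabla\rho,\nabla\zeta)=(\ph_*\bw,\nabla\zeta)\quad\forall\zeta\in V,\qquad\rho=\kappa\psi-J*\psi\ \text{ in }\mathcal O.
\end{equation}
The first relation determines $\nabla\rho$ and the second fixes the additive constant. So $\rho_s\rightharpoonup\rho$ as $s\to0$ from either side.

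Outside $\mathcal O$ we have $sy_s\le0$ for both signs of $s$, so $\psi=0$ there. Consequently $J*\psi=(50/M)\int_\Omega\psi=0$ on $B_2$, and $\xi_s/s\rightharpoonup\rho$ in $L^2(B_2\times(0,T))$. Now $\xi_s\ge0$ except on $\{\ph_s=-1\}$, whose measure tends to zero. Using both signs of $s$ again, we find $\rho=0$ on $B_2\times(0,T)$. By \eqref{lim}, $\rho(t)$ is harmonic in the connected set $\Omega\setminus\overline{\mathcal O}$ for a.e.\ $t$. Hence $\rho=0$ outside $\mathcal O$.

(\textbf{The contradiction}) Let $\tilde\psi=\psi-t\psi_1$. Since $(\psi_1,\zeta)=(\ph_*\bw_0,\nabla\zeta)$,
\[
\langle\partial_t\tilde\psi,\zeta\rangle+(\widetilde m(\ph_*)\nabla\rho,\nabla\zeta)=(\ph_*(\bw-\bw_0),\nabla\zeta).
\]
Take $\zeta=\rho-t\rho_1+J*\tilde\psi$. Then $\kappa\tilde\psi=\mathbf 1_{\mathcal O}\zeta$, and mollification in time gives $\int_0^t\langle\partial_t\tilde\psi,\zeta\rangle=\frac12\int_\Omega\kappa\tilde\psi(t)^2$ for a.e.\ $t$. We also have $\|\bw-\bw_0\|+\|\nabla\zeta-\nabla\rho\|\le C(t+\|\tilde\psi\|)$. Young's inequality and Gronwall's lemma yield
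\[
\|\tilde\psi(t)\|^2+\int_0^t\|\nabla\rho\|^2\le Ct^3.
\]
So the functions $2t^{-2}\int_0^t\rho$ have bounded gradients in $H^d$, and they converge in $H$ to $\rho_1\mathbf 1_{\mathcal O}$ as $t\to0$. Therefore $\rho_1\mathbf 1_{\mathcal O}\in V$. This is impossible, because $\rho_1(x_0)\ne0$.
\end{proof}

\begin{remark}
The same $\ph_*$ is a stationary solution of \eqref{weak} for $\theta=0$, and Theorem \ref{diff} applies to it. The two opposite conclusions thus differ only through the mobility. The datum $\ph_*$ is not in $H^2(\Omega)$, so the example lies outside the hypotheses of \cite[Theorem 4.3]{DG}. It also uses a flat part of the kernel, and it does not decide the case of a positive mobility with, say, a Gaussian kernel.
\end{remark}

\section{Characterisation of Optimal Controls}

We return to the mobility $m(r)=1-r^2$. Given $(\ph,\bu)=\cS_\theta(\bU)$, the \emph{adjoint state} $(p,\bv)$ is the weak solution of \eqref{adj} for the observation
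\[
\Lambda_\bU=(T,\ \ph(T)-\ph_\Omega,\ \ph-\ph_d,\ \bu-\bu_d).
\]

\subsection{First Order Necessary Optimality Condition}

\begin{theorem}[\textbf{Gradient of the cost and optimality condition}]
Assume \textbf{[C]} and let $\theta\in[0,\theta_c]$. Then $j_\theta$ is of class $C^1$ on $\cU$, with $\nabla j_\theta(\bU)=\bU+\bv$. Every local minimiser $\bU^*$ of (OCP$_\theta$), with adjoint state $(p^*,\bv^*)$, satisfies
\begin{equation}\label{foc}
\iint_Q(\bU^*+\bv^*)\cdot(\bU-\bU^*)\ge0\qquad\forall\,\bU\in\cU_{ad}.
\end{equation}
Equivalently, $\bU^*$ is the projection of $-\bv^*$ onto $\cU_{ad}$ in $\cU$.
\end{theorem}

\begin{proof}
Let $\bh_n\to0$ in $\cU$ and let $\Lambda_n$ be the mean of $\Lambda_{\bU+\bh_n}$ and $\Lambda_\bU$. Since $\mathcal J$ is quadratic,
\begin{equation}\label{jdiff}
j_\theta(\bU+\bh_n)-j_\theta(\bU)=\Lambda_n\big(\cS_\theta(\bU+\bh_n)-\cS_\theta(\bU)\big)+(\bU+\tfrac12\bh_n,\bh_n)_\cU.
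\end{equation}
By \eqref{stab}, $\Lambda_n\rightharpoonup\Lambda_\bU$ and the last component converges strongly. Theorem \ref{adjwp} gives $\bv[\theta,\bU,\Lambda_n]\to\bv$ in $\cU$. By \eqref{sd}, the right-hand side of \eqref{jdiff} is therefore $(\bU+\bv,\bh_n)_\cU+o(\|\bh_n\|_\cU)$. Theorem \ref{adjwp} also gives the continuity of the gradient. Inequality \eqref{foc} follows from the convexity of $\cU_{ad}$.
\end{proof}

\subsection{The Deep Quench Limit of Stationary Controls}

We call $\bU^*\in\cU_{ad}$ \emph{stationary} for (OCP$_\theta$) if it satisfies \eqref{foc}.

\begin{theorem}[\textbf{Convergence of gradients and stationary controls}]
Assume \textbf{[C]}. As $\theta\to0$, $\nabla j_\theta\to\nabla j_0$ in $\cU$, uniformly on bounded sets. Let $\theta_n\to0$ and let $\bU_n$ be a bounded sequence of stationary controls for (OCP$_{\theta_n}$). Then a subsequence converges strongly in $\cU$ to a stationary control for (OCP$_0$).
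\end{theorem}

\begin{proof}
By \eqref{weak} and \eqref{vf},
\[
\nabla j_\theta(\bU)=(I+\cB^2)\bU+\mathcal R_\theta(\bU),\qquad\mathcal R_\theta(\bU)=\cB\big(\cB\bK(\ph)-\bu_d-p\nabla\ph\big).
\]
If $\theta_n\to0$ and $\bU_n\rightharpoonup\bU^*$, then $\mathcal R_{\theta_n}(\bU_n)\to\mathcal R_0(\bU^*)$ strongly, by \eqref{strong} and Theorem \ref{adjwp}. This includes the case $\theta_n\equiv0$. The first claim follows by weak compactness of balls.

For the second, pass to a subsequence with $\bU_n\rightharpoonup\bU^*\in\cU_{ad}$. Testing the inequality for $\bU_n$ with $\bU^*$ and using $\cB^2\ge0$, we get
\[
\|\bU_n-\bU^*\|_\cU^2\le\big((I+\cB^2)\bU^*+\mathcal R_{\theta_n}(\bU_n),\,\bU^*-\bU_n\big)_\cU\longrightarrow0.
\]
We can now pass to the limit in \eqref{foc}.
\end{proof}

\begin{remark}
We do not know whether \textbf{[C]} can be removed from Theorem \ref{diff} at $\theta=0$, or whether the logarithm in \eqref{stab} is necessary. Our proofs do not cover a viscosity that depends on $\ph$.
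\end{remark}

\begin{thebibliography}{99}
\bibitem{BG} Burkovska, O., and Gunzburger, M. (2020). On a nonlocal Cahn-Hilliard model permitting sharp interfaces. arXiv:2004.14379.
\bibitem{CSSS} Chamoun, G., Saad, M., Sayah, T., and Serhal, S. (2024). Bilinear optimal control for chemotaxis model: The case of two-sidedly degenerate diffusion with volume-filling effect. arXiv:2407.07519.
\bibitem{CJM} Chmaycem, G., Jazar, M., and Monneau, R. (2014). A new contraction family for porous medium and fast diffusion equation. arXiv:1406.6588.
\bibitem{CGS1} Colli, P., Gilardi, G., and Sprekels, J. (2016). Distributed optimal control of a nonstandard nonlocal phase field system with double obstacle potential. arXiv:1607.01991.
\bibitem{CGS2} Colli, P., Gilardi, G., and Sprekels, J. (2018). Deep quench approximation and optimal control of general Cahn-Hilliard systems with fractional operators and double obstacle potentials. arXiv:1812.01675.
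\bibitem{DG} Dharmatti, S., and Greeshma, K. (2023). Regularity and optimal control of nonlocal Cahn-Hilliard-Brinkman system with singular potential. arXiv:2311.05008.
\bibitem{EG} Elliott, C. M., and Garcke, H. (1996). On the Cahn-Hilliard equation with degenerate mobility. SIAM Journal on Mathematical Analysis, 27(2), 404-423.
\bibitem{EK} Evje, S., and Karlsen, K. H. (2003). An error estimate for viscous approximate solutions of degenerate parabolic equations. arXiv:math/0302038.
\bibitem{FGS} Frigeri, S., Grasselli, M., and Sprekels, J. (2020). Optimal distributed control of two-dimensional nonlocal Cahn-Hilliard-Navier-Stokes systems with degenerate mobility and singular potential. Applied Mathematics and Optimization, 81(3), 899-931.
\bibitem{GL} Giacomin, G., and Lebowitz, J. L. (1997). Phase segregation dynamics in particle systems with long range interactions. I. Macroscopic limits. Journal of Statistical Physics, 87, 37-61.
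\bibitem{HW} Hinterm\"uller, M., and Wegner, D. (2012). Distributed optimal control of the Cahn-Hilliard system including the case of a double-obstacle homogeneous free energy density. SIAM Journal on Control and Optimization, 50(1), 388-418.
\bibitem{M} Mignot, F. (1976). Contr\^ole dans les in\'equations variationelles elliptiques. Journal of Functional Analysis, 22(2), 130-185.
\bibitem{PS} Poiatti, A., and Signori, A. (2024). Regularity results and optimal velocity control of the convective nonlocal Cahn-Hilliard equation in 3D. ESAIM: Control, Optimisation and Calculus of Variations, 30. arXiv:2304.12074.
\bibitem{RS} Rocca, E., and Sprekels, J. (2014). Optimal distributed control of a nonlocal convective Cahn-Hilliard equation by the velocity in 3D. arXiv:1404.1765.
\bibitem{S} Simon, J. (1987). Compact sets in the space $L^p(0,T;B)$. Annali di Matematica Pura ed Applicata, 146, 65-96.
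\bibitem{T} Temam, R. (2001). Navier-Stokes equations: theory and numerical analysis. American Mathematical Society.
\bibitem{V} V\'azquez, J. L. (2007). The porous medium equation: mathematical theory. Oxford University Press.
\end{thebibliography}

\end{document}
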